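# Which GEL Estimator Keeps the Sign of the LATEs? A Causal Characterization of Continuous Updating in Saturated IV

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuously updated GMM (CUE) can converge to a negative number when every local average treatment effect (LATE) is nonnegative. This paper gives sharp conditions that rule this out. The treatment is binary, a finitely valued instrument is valid and monotone within finitely many strata, the moments are saturated, and the intercepts are estimated jointly with the slope. With a binary outcome, CUE never reverses the common sign of the LATEs, and it is the only generalized empirical likelihood (GEL) estimator with this property. Every other member of the family, including empirical likelihood and exponential tilting, reverses the sign in some design with three instrument values. With a general outcome and arbitrary heteroskedasticity, the CUE estimand is a convex combination of the LATEs whenever their spread is below four times the smallest within-cell residual standard deviation. The constant four cannot be raised. If the intercepts are partialled out first, convexity holds with constant two, but the binary-outcome guarantee can fail.

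## 1. Introduction

A researcher with an overidentified instrumental variables model can avoid choosing a first-step weighting matrix by using a one-step estimator: CUE, empirical likelihood (EL), exponential tilting (ET), or another member of the GEL family. With constant effects these estimators agree to first order. With heterogeneous effects their limits differ and may have no causal meaning. In an example of Ding and Yap (2026), the two LATEs are 0 and 2, two-stage least squares converges to 0.6, and CUE converges to −3.02. Chow and Kasahara (2026) decompose GMM estimands into weighted sums of Wald estimands. They find that CUE carries an extra remainder, and they leave it outside their classification.

Three questions remain. When does CUE nevertheless average the LATEs? Is there a common empirical setting in which it cannot get the sign wrong? Do the other one-step estimators share that protection? I answer them for a binary treatment and a finitely valued instrument that is monotone within strata, using saturated moments and jointly estimated intercepts. This setting includes stratified experiments with noncompliance and fully interacted judge or examiner designs.

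The first answer is a covariance condition. Let the LATEs lie in $[a,b]$, and write $Y$ for the outcome and $D$ for the treatment. If $Y-aD$ and $Y-bD$ are positively correlated within each stratum-by-instrument cell, every CUE estimand lies in $[a,b]$ (Proposition 2). The condition holds whenever $b-a$ is less than four within-cell residual standard deviations. It allows arbitrary heteroskedasticity and any nonzero first stage. It is also sharp: near any nondegenerate law that makes the covariance negative, the estimand can be placed almost anywhere outside $[a,b]$ (Proposition 3). In Ding and Yap's example the spread is 25 times the smallest residual standard deviation.

The second answer is that a binary outcome suffices. If the LATEs share a sign, the covariance at the ends of their range is automatically nonnegative, so CUE cannot reverse that sign (Corollary 4). No outcome support with three or more points gives this guarantee.

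The third answer is the main result. **With a binary outcome, CUE is the only GEL estimator that never reverses the sign** (Theorem 6). The theorem covers every normalized concave GEL criterion, with no smoothness assumed away from the origin. The failures need not be small. The EL estimand can approach $-1/\sqrt2$ although the outcome is binary, treatment harms nobody, and every LATE is strictly positive (Proposition 9).

The closest earlier work concerns IV estimands under heterogeneity. Imbens and Angrist (1994) give the convex weighting for two-stage least squares, and Blandhol et al. (2022) use sign preservation as a minimal requirement for a causal interpretation. Kolesár (2013) shows that limited information maximum likelihood can leave the convex hull of the LATEs. Andrews (2019) characterizes that estimand and studies CUE numerically. The setting here builds on the ordered and diagonal designs of Chow and Kasahara (2026). These papers and Ding and Yap (2026) show what can go wrong. The results below give sharp conditions under which it cannot.

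A second literature compares one-step estimators on statistical grounds. Newey and Smith (2004) place CUE in the GEL family and establish higher-order advantages of EL. Schennach (2007) shows that EL is fragile under misspecification with unbounded moments. Kitamura, Otsu and Evdokimov (2013) obtain a local robustness property for the Hellinger estimator. Theorem 6 uses a causal criterion and selects a different member of the family. Its counterexamples have bounded moments.

Section 2 gives the framework, Section 3 studies CUE, Section 4 characterizes it within the GEL family, and Section 5 concludes. Proofs are in the Appendix.

## 2. Framework

### 2.1 Setup and complier groups

We observe an outcome $Y$, a treatment $D\in\{0,1\}$, a finitely valued stratum $X$, and an instrument $Z$ with values $0,\dots,L_x$ in stratum $x$. A *cell* is a pair $c=(x,\ell)$, with probability $\mu_c>0$. A subscript $c$ denotes conditioning on the cell. Write $p_c=E_cD$ and $m_c=E_cY$.

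**Assumption 1 (Validity).** $Y=Y(D)$, $D=D(Z)$, $E[Y(d)^2]<\infty$, and $(Y(0),Y(1),D(\cdot))$ is independent of $Z$ given $X$.

**Assumption 2 (Monotonicity).** Given $X=x$, $D(0)\le\dots\le D(L_x)$ almost surely.

**Assumption 3 (Relevance).** At least one share $\theta_{x\ell}=P(D(\ell)>D(\ell-1)\mid X=x)$ is positive.

The ordering may differ across strata, and the estimators do not need to know it. For each positive share, let $\mathrm{LATE}_{x\ell}$ be the mean of $Y(1)-Y(0)$ in that complier group. As in Imbens and Angrist (1994),

$$
p_{x\ell}-p_{x,\ell-1}=\theta_{x\ell},\qquad m_{x\ell}-m_{x,\ell-1}=\theta_{x\ell}\,\mathrm{LATE}_{x\ell}, \tag{1}
$$

with both differences zero when $\theta_{x\ell}=0$.

The *LATE range* is the interval from the smallest LATE to the largest, and the *spread* is its length. A number lies in this range exactly when it is a convex combination of the LATEs. The weights may depend on the outcome distribution and need not be unique.

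### 2.2 Moment conditions

Let $e=Y-\alpha_X-\beta D$. The moment vector $g$ has one coordinate $\mathbf 1\{(X,Z)=c\}\,e$ for each cell. Up to a nonsingular linear map, the instruments are a constant and the thresholds $\mathbf 1\{Z\ge\ell\}$, interacted with the strata.

The matrix $E[gg']$ is diagonal, so the population criterion of Hansen, Heaton and Yaron (1996) is

$$
Q(\alpha,\beta)=\sum_c\mu_c\,\frac{(E_ce)^2}{(E_ce)^2+\operatorname{Var}_ce},\qquad 0/0=0. \tag{2}
$$

Using the centered covariance matrix gives $Q/(1-Q)$ and the same minimizers.

**Definition 1.** A *CUE estimand* is the slope $\beta$ of a global minimizer of $Q$.

If all LATEs are equal, $Q$ attains zero at their common value and at no other slope. Otherwise the moments are misspecified.

## 3. The CUE estimand and the LATE range

### 3.1 Reflecting a fitted line

For $a<b$, define

$$
k_c=\operatorname{Cov}_c(Y-aD,\;Y-bD).
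$$

For $\beta\notin[a,b]$, put

$$
\beta^\circ=\frac{a(b-\beta)+b(a-\beta)}{(b-\beta)+(a-\beta)},\qquad \nu=\frac{a+b-2\beta}{b-a}\neq0 .
$$

Since $a-\beta$ and $b-\beta$ have the same sign, $\beta^\circ\in(a,b)$. It is the classical harmonic conjugate of $\beta$ with respect to $a$ and $b$.

**Lemma 1 (Reflection).** *Under Assumptions 1 and 2, let all LATEs lie in $[a,b]$. For every $\alpha$ and every $\beta\notin[a,b]$ there is an $\alpha^\circ$ such that $e^\circ=\nu(Y-\alpha^\circ_X-\beta^\circ D)$ satisfies, in every cell,*

$$
|E_ce^\circ|\le|E_ce|,\qquad \operatorname{Var}_ce^\circ=\operatorname{Var}_ce+\frac{4(\beta-a)(\beta-b)}{(b-a)^2}\,k_c .
$$

One reflected slope serves all cells at once. This is why heteroskedasticity causes no difficulty.

### 3.2 A sharp condition

Let $\sigma_c^2=E_c[\operatorname{Var}_c(Y\mid D)]$ and $\sigma=\min_c\sigma_c$. Let $d_c$ be the difference in mean outcomes between treated and untreated units in cell $c$. Regressing $Y$ on $D$ within the cell gives

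$$
k_c=\sigma_c^2+p_c(1-p_c)(d_c-a)(d_c-b)\ \ge\ \sigma_c^2-\frac{(b-a)^2}{16}. \tag{3}
$$

The term involving $d_c$ is zero when $p_c\in\{0,1\}$.

**Proposition 2 (CUE averages the LATEs).** *Under Assumptions 1–3, let all LATEs lie in $[a,b]$, where $a<b$.*

*(a) If $k_c\ge0$ in every cell, there is a CUE estimand in $[a,b]$.*

*(b) If $k_c>0$ in every cell, every CUE estimand lies in $[a,b]$.*

*In particular, every CUE estimand is a convex combination of the LATEs if their spread is less than $4\sigma$.*

All quantities in the condition are identified. If $\sigma>0$ and treatment is constant within cells, (3) gives the conclusion for any spread. This covers a stratified experiment with perfect compliance.

**Proposition 3 (Sharpness).** *Let $a<b$. Let $G$ be a law of $(Y,D)$ with finite nonsingular covariance matrix and $\operatorname{Cov}_G(Y-aD,Y-bD)<0$. For every $\beta^*\notin[a,b]$ and $\delta>0$, there is a population satisfying Assumptions 1–3, with one stratum and three instrument values, in which:*

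*(i) the two complier groups have total mass below $\delta$ and effects $b$ and $a$;*

*(ii) the remaining units have $(Y,D)\sim G$;*

*(iii) CUE estimands exist and all lie within $\delta$ of $\beta^*$.*

*The compliers' potential outcomes can be any prespecified constants with these effects.*

To see that four is the best constant, let $D$ be a fair coin under $G$. Let $Y$ equal $(a+b)D/2$ plus independent noise with standard deviation just below $(b-a)/4$. The covariance in (3) is then negative. Taking $a>0>\beta^*$ gives a sign reversal with spread arbitrarily close to $4\sigma$.

### 3.3 Binary outcomes

**Corollary 4 (Binary outcomes).** *(a) Under Assumptions 1–3, let the potential outcomes be binary, and let the LATEs be all nonnegative or all nonpositive. Then there is a CUE estimand in the LATE range. If $\sigma>0$, every CUE estimand lies in that range.*

*(b) For any three distinct outcome values, there is a population supported on them that satisfies Assumptions 1–3, has $Y(1)\ge Y(0)$, and has only negative CUE estimands.*

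*Remark.* The proofs of Lemma 1 and Proposition 2 use the causal model only through (1). They therefore apply to the empirical distribution, with adjacent sample Wald ratios in place of the LATEs. For example, take a binary outcome and order the cells of each stratum by their sample treatment rates, assumed distinct. If the adjacent Wald ratios lie in $[0,1]$ and $\hat\sigma>0$, the CUE estimate lies between the smallest and largest of them.

### 3.4 Demeaned moments

Chow and Kasahara (2026) remove the intercept before forming the weighting matrix. This changes the estimand under misspecification, as Ding and Yap (2026) also note. Let a tilde denote deviation from the stratum mean. The demeaned moments are

$$
\tilde g_{x\ell}=(\tilde Y-\beta\tilde D)\,\mathbf 1\{X=x\}\big(\mathbf 1\{Z\ge\ell\}-P(Z\ge\ell\mid X=x)\big),\qquad 1\le \ell\le L_x,
$$

and the criterion is $\tilde Q(\beta)=E[\tilde g]'E[\tilde g\tilde g']^{-1}E[\tilde g]$.

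**Proposition 5 (Demeaned CUE).** *In (a) and (b), suppose Assumptions 1–3 hold, $\sigma>0$, and all LATEs lie in $[a,b]$, where $a<b$.*

*(a) If $b-a<2\sigma$, every minimizer of $\tilde Q$ lies in $[a,b]$.*

*(b) If the instrument is binary in each stratum and $k_c>0$ in every cell, every minimizer of $\tilde Q$ lies in $[a,b]$.*

*(c) There is a population satisfying Assumptions 1–3, with two strata, a binary outcome and $Y(1)\ge Y(0)$, in which every minimizer of $\tilde Q$ is negative.*

Part (b) also holds in Chow and Kasahara's diagonal specialization, which has independent binary instruments with disjoint complier groups. The two arms of each instrument then serve as cells. Their variance-score remainder therefore cannot move CUE out of the Wald range under this condition. Part (c) gives a reason to estimate the intercepts jointly when the instrument is multivalued.

## 4. Sign preservation in the GEL family

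### 4.1 The estimators

A *carrier* is a concave, upper semicontinuous function $\rho:\mathbb R\to[-\infty,\infty)$ with

$$
\rho(v)=-v-v^2/2+o(v^2)\qquad(v\to0).
$$

This is the normalization of Newey and Smith (2004). A carrier defined on an interval is extended by its limits at the endpoints and by $-\infty$ outside. For a binary outcome, the population GEL criterion is

$$
Q_\rho(\alpha,\beta)=\sup_{\mathbf t}E\rho(\mathbf t'g)=\sum_c\mu_c\sup_{t\in\mathbb R}E_c\rho(te).
$$

EL has $\rho(v)=\log(1-v)$ (Qin and Lawless, 1994), and ET has $\rho(v)=1-\exp(v)$ (Kitamura and Stutzer, 1997). The carrier $-v-v^2/2$ gives $Q_\rho=Q/2$, which is CUE. A GEL estimand is the slope of a global minimizer of $Q_\rho$.

**Definition 2.** A carrier *reverses the sign* in a population if all LATEs are nonnegative and

$$
\inf_{\alpha,\ \beta<0}Q_\rho(\alpha,\beta)<\inf_{\alpha,\ \beta\ge0}Q_\rho(\alpha,\beta).
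$$

Every minimizer then has a negative slope. Replacing $Y$ by $1-Y$ covers nonpositive LATEs.

### 4.2 The characterization

**Theorem 6 (Only CUE preserves the sign).** *For a carrier $\rho$, the following are equivalent.*

*(i) It reverses the sign in no population that satisfies Assumptions 1–3 and has binary potential outcomes.*

*(ii) It reverses the sign in no such population with one stratum, three instrument values and $Y(1)\ge Y(0)$.*

*(iii) $\rho(v)=-v-v^2/2$ for every real $v$.*

GEL's implied probabilities are proportional to $-\rho'$, so it is the nonincreasing carriers that force them to be nonnegative. The quadratic carrier is not monotone. Hence every carrier that forces nonnegative implied probabilities can reverse the sign, including the nonnegatively constrained version of CUE.

Corollary 4 shows that (iii) implies (i), and (i) trivially implies (ii). The remaining implication takes two steps. For a finitely valued random variable $W$, write $C(W)=\sup_tE\rho(tW)$. Let $D_p$ be Bernoulli with mean $p\in(0,1)$. For $M>0$, define

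$$
H_p(w)=C\big(1-w(D_p-p)\big),\qquad \Gamma_\pm(p,M)=\inf_{\pm w\ge0}\{H_p(w)+Mw^2\}.
$$

Here $H_p(w)$ is the GEL cost of shifting a treatment rate from $p$ to $p+1/w$.

**Lemma 7 (Sign preservation forces a symmetry).** *If (ii) holds, then $\Gamma_+(p,M)=\Gamma_-(p,M)$ for all $p\in(0,1)$ and $M>0$.*

**Lemma 8 (The symmetry forces a quadratic).** *If $\Gamma_+(p,M)=\Gamma_-(p,M)$ for all $p\in(0,1)$ and $M>0$, then (iii) holds.*

The design behind Lemma 7 can be fitted by raising the treatment rate in the lowest cell, which gives a negative slope, or by lowering it, which gives a positive slope. A sign-preserving carrier cannot favor the first. Exchanging $p$ and $1-p$ shows that it cannot favor the second either.

### 4.3 Empirical likelihood and exponential tilting

The populations in Lemma 7 handle all carriers at once, but they have a cell with a constant outcome and produce small negative slopes. For the leading estimators neither feature is needed.

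**Proposition 9 (Large reversals with full support).** *Let the carrier satisfy $\rho(v)=-v-v^2/2+\kappa v^3+o(v^3)$ with $-1/3\le\kappa<0$. Let $\lambda_\kappa\in(0,1)$ be the unique positive root of*

$$
3\kappa+2\lambda-3\kappa\lambda^2+(2+6\kappa)\lambda^3=0. \tag{4}
$$

*There is a sequence of populations as in Theorem 6(ii) along which GEL estimands exist and all converge to $-\lambda_\kappa/(1-\lambda_\kappa)$. In each population both LATEs are strictly positive, and all four values of $(Y,D)$ have positive probability in every cell.*

For EL, $\kappa=-1/3$ and the limit is $-1/\sqrt2$. For ET, $\kappa=-1/6$ and the limit is about $-0.30$. The Hellinger estimator, with $\kappa=-1/4$, is also covered. These are worst cases, with rare treatment and very unequal assignment probabilities. They do not show that reversals are common.

## 5. Conclusion

In a saturated monotone design with jointly estimated intercepts, CUE averages the LATEs when their spread is below four residual standard deviations. With a binary outcome it preserves their common sign with no bound on the spread, and no other GEL estimator does. Where the outcome is not binary, the covariance condition can be assessed from cell-level means and second moments.

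The results concern global minimizers, with the weighting appropriate to independent observations. They do not cover cluster-robust weighting or first stages pooled across strata. The empirical specifications of Chow and Kasahara (2026) use both, so the guarantees do not apply directly to their reported estimates.

## References

Andrews, I. (2019). On the structure of IV estimands. *Journal of Econometrics* 211, 294–307.

Blandhol, C., J. Bonney, M. Mogstad and A. Torgovitsky (2022). When is TSLS actually LATE? NBER Working Paper 29709.

Chow, C. P. and H. Kasahara (2026). When is GMM actually LATE? Weighting matrices and causal interpretation in overidentified IV. arXiv:2604.07131.

Ding, R. and L. Yap (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.

Hansen, L. P., J. Heaton and A. Yaron (1996). Finite-sample properties of some alternative GMM estimators. *Journal of Business & Economic Statistics* 14, 262–280.

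Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62, 467–475.

Kitamura, Y., T. Otsu and K. Evdokimov (2013). Robustness, infinitesimal neighborhoods, and moment restrictions. *Econometrica* 81, 1185–1201.

Kitamura, Y. and M. Stutzer (1997). An information-theoretic alternative to generalized method of moments estimation. *Econometrica* 65, 861–874.

Kolesár, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.

Newey, W. K. and R. J. Smith (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72, 219–255.

Qin, J. and J. Lawless (1994). Empirical likelihood and general estimating equations. *Annals of Statistics* 22, 300–325.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Annals of Statistics* 35, 634–672.

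## Appendix: Proofs

Each criterion is unchanged when the residual is multiplied by a nonzero constant. This is used throughout.

### A.1 Proof of Lemma 1

Put $U=Y-aD$ and $V=bD-Y$. By (1), their cell means increase from $\ell-1$ to $\ell$ by $\theta_{x\ell}(\mathrm{LATE}_{x\ell}-a)\ge0$ and $\theta_{x\ell}(b-\mathrm{LATE}_{x\ell})\ge0$. Define

$$
A=\frac{b-\beta}{b-a}\,U,\qquad B=\frac{a-\beta}{b-a}\,V .
$$

Then $A+B=Y-\beta D$ and $A-B=\nu(Y-\beta^\circ D)$. The two coefficients have the same sign. Within a stratum, the points $(E_cA,E_cB)$ are therefore totally ordered in the coordinatewise order of the plane.

Fix a stratum $x$. Join consecutive points by segments, and extend the two ends by rays in the directions $\pm(1,1)$. The resulting curve is still totally ordered, and the sum of its coordinates takes every real value. Choose a point $(A_x,B_x)$ on it with $A_x+B_x=\alpha_x$. Then

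$$
(E_cA-A_x)(E_cB-B_x)\ge0\quad\text{for every cell of stratum }x. \tag{5}
$$

Set $\alpha_x^\circ=(A_x-B_x)/\nu$, so that

$$
e=(A-A_X)+(B-B_X),\qquad e^\circ=(A-A_X)-(B-B_X).
$$

Inequality (5) gives the claim about means. The claim about variances follows from $\operatorname{Var}_ce^\circ-\operatorname{Var}_ce=-4\operatorname{Cov}_c(A,B)$ and $\operatorname{Cov}_c(U,V)=-k_c$. ∎

### A.2 Proof of Proposition 2

Each term of (2) is nondecreasing in $|E_ce|$ and nonincreasing in $\operatorname{Var}_ce$. If all $k_c\ge0$, Lemma 1 gives

$$
Q(\alpha^\circ,\beta^\circ)\le Q(\alpha,\beta)\qquad\text{for }\beta\notin[a,b]. \tag{6}
$$

We may thus minimize over $\beta\in[a,b]$. We may also restrict $\alpha_x$ to the interval spanned by the values $m_c-\beta p_c$ in stratum $x$. This leaves a compact set. The function

$$
Q=\sum_c\mu_c\sup_t\{2tE_ce-t^2E_ce^2\}
$$

is lower semicontinuous, so the minimum is attained. This proves (a).

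If $\beta\notin[a,b]$, then (1) and Assumption 3 give two adjacent cells with different residual means. At least one of these means is nonzero. When $k_c>0$, reflection strictly raises the variance in that cell, so (6) is strict. This proves (b).

The last assertion follows from (3), with $[a,b]$ the LATE range. The case of zero spread was settled after Definition 1. ∎

### A.3 Proof of Proposition 3

Keep $U$ and $V$ from A.1. Their covariance matrix $\Sigma$ under $G$ is positive definite and has $\Sigma_{12}>0$. Up to scale, a residual is $\omega_1U+\omega_2V-\alpha$ with $\omega$ a unit vector. The pairs $\pm\omega$ correspond continuously to slopes in $\mathbb R\cup\{\infty\}$. By A.1, $\beta^*$ corresponds to a vector $\omega^*$ with positive entries. Define $n_j>0$ by $n_j^2=(\Sigma\omega^*)_j/\omega_j^*$.

Give the first complier group mass $\varepsilon n_1$ and effect $b$. Give the second mass $\varepsilon n_2$ and effect $a$. Let everyone else be an always-taker or a never-taker, with joint law $G$. Assign the instrument with probabilities $(\eta,1-2\eta,\eta)$.

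Relative to the middle cell, the residual means are $\varepsilon(b-a)(-n_1\omega_1,\,0,\,n_2\omega_2)$. At the optimal intercept all three means are $O(\varepsilon)$. Every cell variance converges to $\omega'\Sigma\omega$. Hence, uniformly in $\omega$ as $\varepsilon\to0$,

$$
\frac{\min_\alpha Q}{\eta\,\varepsilon^2(b-a)^2}\to\frac{n_1^2\omega_1^2+n_2^2\omega_2^2-\eta(n_1\omega_1-n_2\omega_2)^2}{\omega'\Sigma\omega}.
$$

As $\eta\to0$, the right side converges uniformly to

$$
1+\frac{\Sigma_{12}\,(\omega_2^*\omega_1-\omega_1^*\omega_2)^2}{\omega_1^*\omega_2^*\;\omega'\Sigma\omega},
$$

whose only minimizers are $\pm\omega^*$. Take $\eta$ small and then $\varepsilon$ small. The profiled criterion is continuous on the unit circle, and all its minimizers are as close to $\pm\omega^*$ as desired. ∎

### A.4 Proof of Corollary 4

(a) Let $[a,b]$ be the LATE range, which we may assume has $a<b$. It is contained in $[0,1]$ or $[-1,0]$. Let $(\Delta Y,\Delta D)$ be the difference between two independent draws from cell $c$. Then

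$$
2k_c=E[(\Delta Y-a\Delta D)(\Delta Y-b\Delta D)].
$$

If $\Delta D=0$, the integrand is $(\Delta Y)^2$. Otherwise it is $(j-a)(j-b)$ for the integer $j=\Delta Y/\Delta D$. This is nonnegative because $(a,b)$ contains no integer. Thus $k_c\ge0$. If $\sigma_c>0$, the event $\{\Delta D=0,\Delta Y\ne0\}$ has positive probability, and $k_c>0$. Apply Proposition 2.

(b) Let the values be $y_0<y_1<y_2$. Set $Y(0)=y_0$ for everyone, $a=0$ and $b=y_2-y_0$. Under $G$, let $D$ be a fair coin. Let treated units have outcome $y_1$, except for a small positive fraction with outcome $y_2$. The covariance matrix is nonsingular, and the covariance in Proposition 3 is close to $(y_1-y_0)(y_1-y_2)/4<0$. Apply that proposition with $\beta^*=-1$ and $\delta=1/2$. ∎

### A.5 Proof of Proposition 5

Write $\tilde e=\tilde Y-\beta\tilde D$ and $S_c(\beta)=E_c\tilde e^2$. The demeaned instruments span the functions $h$ of the cell with $E[h\mid X]=0$. When all $S_c>0$, introducing a Lagrange multiplier for each stratum gives

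$$
\tilde Q(\beta)=\max_{E[h\mid X]=0}\{2E[h\tilde e]-E[h^2\tilde e^2]\}=\min_\alpha\sum_c\mu_c\frac{(E_ce)^2}{S_c(\beta)}. \tag{7}
$$

(a) Let $\beta\notin[a,b]$. The algebra of A.1, applied to second moments of demeaned variables, gives

$$
\nu^2S_c(\beta^\circ)=S_c(\beta)+\frac{4(\beta-a)(\beta-b)}{(b-a)^2}\,\tilde k_c,
$$

where

$$
\tilde k_c=E_c[(\tilde Y-a\tilde D)(\tilde Y-b\tilde D)]=S_c\Big(\frac{a+b}2\Big)-\frac{(b-a)^2}4E_c\tilde D^2\ge\sigma_c^2-\frac{(b-a)^2}4>0.
$$

Apply the mean inequality of Lemma 1 at the minimizing $\alpha$ in (7). As in A.2, $\tilde Q(\beta^\circ)<\tilde Q(\beta)$.

(b) Consider a stratum with $P(Z=1\mid X=x)=\pi$. Let $\Delta$ be the difference in the mean of $Y-\beta D$ between its two cells, and let $v_0,v_1$ be the cell variances. Direct calculation shows that it contributes $P(X=x)$ times

$$
\frac{\Delta^2}{v_1/\pi+v_0/(1-\pi)+\Delta^2\{(1-\pi)^2/\pi+\pi^2/(1-\pi)\}}. \tag{8}
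$$

This is increasing in $|\Delta|$ and nonincreasing in the variances. The differences in the means of $A$ and $B$ have the same sign, so reflection weakly lowers $|\Delta|$. It strictly raises both variances. Since $\Delta\neq0$ in some stratum, $\tilde Q(\beta^\circ)<\tilde Q(\beta)$.

In the diagonal specialization, Chow and Kasahara (2026) show that the second-moment matrix is diagonal for every $\beta$ and that each Wald estimand is a LATE. The criterion is then a sum of terms (8), one per instrument, and the same argument applies.

(c) Let $Y(0)=0$ and $V=D-Y$. Write the residual, before demeaning, as $Y+\lambda V$. Its slope is $\beta=-\lambda/(1-\lambda)$, and $\lambda=\infty$ represents $\beta=1$.

The first stratum has probability $1-\eta$ and four cells:

| $\ell$ | $P(Y=1)$ | $P(V=1)$ | assignment probability $\pi_\ell$ |
|---|---|---|---|
| 0 | $0$ | $0$ | $5\varepsilon/4$ |
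| 1 | $0$ | $5\varepsilon$ | $1/2-13\varepsilon/8$ |
| 2 | $\varepsilon$ | $5\varepsilon$ | $1/2-13\varepsilon/8$ |
| 3 | $1-5\varepsilon$ | $5\varepsilon$ | $2\varepsilon$ |

These laws arise from three complier groups with effects $0,1,1$. The limits below are taken as $\varepsilon\to0$, uniformly over bounded $\lambda$.

The stratum mean of the residual is $\frac52\varepsilon(1+2\lambda)+O(\varepsilon^2)$. Write the intercept in (7) as $\varepsilon\gamma$, and divide the stratum's criterion by $\varepsilon$. Cells $0,1,2$ contribute $\sum_\ell(r_\ell-\gamma)^2/R_\ell$, where

$$
r=(0,\,5\lambda,\,1+5\lambda),\qquad R_\ell=\frac{S_\ell}{\varepsilon\pi_\ell},\qquad R\to\big(5(1+2\lambda)^2,\,10\lambda^2,\,2+10\lambda^2\big).
$$

The minimum over $\gamma$ is

$$
\frac{R_0+R_1(1+5\lambda)^2+25R_2\lambda^2}{R_0R_1+R_0R_2+R_1R_2}\to J(\lambda)=\frac12+\frac{5\lambda^3(5\lambda-2)}{1+4\lambda+16\lambda^2+40\lambda^3+50\lambda^4}.
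$$

The limiting denominator is positive because at most one limiting $R_\ell$ vanishes. At the single value of $\lambda$ where $S_0=0$, the second-moment matrix remains nonsingular, so the calculation extends by continuity. The quadratic in $\gamma$ has a bounded minimizer and curvature bounded away from zero. Cell 3 adds a nonnegative term that tends to 2 for bounded $\gamma$. The stratum's scaled criterion therefore tends to $J(\lambda)+2$.

The second stratum has probability $\eta$ and a binary instrument with equal shares. Half its units are always-takers with $Y(1)=1$. A share $\sqrt\varepsilon$ are compliers with $Y(1)=0$, and the rest are never-takers. By (8), its criterion divided by $\varepsilon$ is

$$
\frac{\lambda^2}{1+O(\sqrt\varepsilon\,(1+\lambda^2))}.
$$

This tends to $\lambda^2$ for bounded $\lambda$. It diverges if $|\lambda|\to\infty$ as $\varepsilon\to0$, including at $\lambda=\infty$.

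Minimizers of the full criterion therefore exist and remain bounded. Their limit points minimize $(1-\eta)(J+2)+\eta\lambda^2$. Now $J(\lambda)<J(0)$ exactly when $0<\lambda<2/5$. For small $\eta$, and then small $\varepsilon$, every minimizer lies in that interval and has $\beta<0$. ∎

### A.6 The reweighting form of GEL

The remaining proofs use the standard convex dual of GEL. Put $\psi(v)=-v-\rho(v)$, and let

$$
F(s)=\sup_v\{sv-\psi(v)\}.
$$

The function $F$ is convex, lower semicontinuous and nonnegative. Since $\psi$ is convex with $\psi(v)=v^2/2+o(v^2)$, the supremum for small $s$ can be restricted to $|v|\le3|s|$. Hence

$$
F(s)=s^2/2+o(s^2).
$$

By convexity, $F(s)$ is at least a positive multiple of $\min(s^2,|s|)$.

The conjugate of a convex function composed with a linear map is the infimum of its conjugate over the corresponding fiber of the adjoint map. The infimum is attained if the range of the map meets the interior of the function's domain (Rockafellar, 1970, Theorem 16.3). That condition holds for $t\mapsto E\psi(tW)$ at $t=0$. For finitely valued $W$, it follows that

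$$
C(W)=\min\{E F(s):\ E[(1+s)W]=0\}. \tag{9}
$$

Here $s$ ranges over real functions on the atoms of the distribution, and the value may be infinite.

For fixed atom probabilities, $C$ is lower semicontinuous in the values of $W$. Indeed, if $W_n\to W$ with bounded costs, the optimal $s_n$ are bounded, and any limit point is feasible for $W$.

### A.7 Proof of Lemma 7

Replacing $D_p$ by $1-D_p$ shows that $H_{1-p}(w)=H_p(-w)$. If the asserted equality fails, we can therefore choose $p$ and $M$ with

$$
\Gamma_+(p,M)<\Gamma_-(p,M).
$$

We construct a sign reversal.

*The population.* Let $Y(0)=0$. A share $p$ are always-takers. Each of the two complier groups has share $\varepsilon$, and the rest are never-takers. Set $Y(1)=1$ in the first complier group and $Y(1)=0$ elsewhere. With $V=D-Y$, the pairs $(P(Y=1),P(V=1))$ in cells $0,1,2$ are

$$
(0,\,p),\qquad(\varepsilon,\,p),\qquad(\varepsilon,\,p+\varepsilon).
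$$

Choose assignment probabilities with $\mu_1=\mu_2=4M\mu_0/\varepsilon^3$. If $C_j$ denotes the cost (9) of the residual in cell $j$, then

$$
Q_\rho/\mu_0=C_0+4M\varepsilon^{-3}(C_1+C_2).
$$

*Nonnegative slopes.* Take any sequence $\varepsilon\to0$ and parameters with $\beta\ge0$ along which $Q_\rho/\mu_0$ is bounded. Then $C_1,C_2=O(\varepsilon^3)$. In these two cells the optimal $s$ is $O(\varepsilon)$ on the atom $\{Y=1\}$ and $O(\varepsilon^{3/2})$ on the other two atoms.

Pass to a subsequence on which the value of $s/\varepsilon$ on $\{Y=1\}$ converges to $u_j$ in cell $j$. Put $w=u_1-u_2$. Then

$$
\liminf\varepsilon^{-3}(C_1+C_2)\ge(u_1^2+u_2^2)/2\ge w^2/4. \tag{10}
$$

Reweight cell $j$ by $1+s$, and divide by its total mass, which is $1+O(\varepsilon^{3/2})$. The resulting means of $Y$ and $V$ are

$$
\hat y_j=\varepsilon+\varepsilon^2(u_j+o(1)),\qquad \hat v_1=p+o(\varepsilon),\qquad\hat v_2=p+\varepsilon+o(\varepsilon).
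$$

The constraint in (9) says that $(1-\beta)\hat y_j-\beta\hat v_j=\alpha$ for $j=1,2$. Solving these equations gives

$$
\beta=-\varepsilon(w+o(1)),\qquad\alpha=\varepsilon(1+wp+o(1)).
$$

Since $\beta\ge0$, we have $w\le0$. In cell 0, the residual divided by $-\varepsilon$ converges to $1-w(D-p)$. Lower semicontinuity gives $\liminf C_0\ge H_p(w)$. Combining this with (10),

$$
\liminf_{\varepsilon\to0}\ \inf_{\alpha,\,\beta\ge0}Q_\rho/\mu_0\ \ge\ \Gamma_-(p,M). \tag{11}
$$

*A negative slope.* Choose $w>0$ with $H_p(w)+Mw^2<\Gamma_-(p,M)$. This is possible because $\Gamma_+<\Gamma_-$ and $w=0$ is feasible in both problems. Consider

$$
W=Y-\varepsilon(1+w\varepsilon/2)\{1-w(V-p)\}.
$$

Its coefficient on $V$ is $\lambda=\varepsilon w(1+w\varepsilon/2)$. For small $\varepsilon$, it is a multiple of a residual with slope $-\lambda/(1-\lambda)<0$.

In cell 0 its cost is exactly $H_p(w)$. In the other cells,

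$$
E_1W=-w\varepsilon^2/2,\qquad E_2W=w\varepsilon^2/2+O(\varepsilon^3).
$$

The atom $\{Y=1\}$ has probability $\varepsilon$, and $W=1+O(\varepsilon)$ there. We can meet each constraint by reweighting this atom alone, with $|s|=(w\varepsilon/2)(1+o(1))$. Thus $C_1+C_2\le\varepsilon^3(w^2/4+o(1))$, and

$$
\limsup_{\varepsilon\to0}\ \inf_{\alpha,\,\beta<0}Q_\rho/\mu_0\le H_p(w)+Mw^2<\Gamma_-(p,M).
$$

Together with (11), this gives a sign reversal for small $\varepsilon$, contradicting (ii). ∎

### A.8 Proof of Lemma 8 and Theorem 6

Fix $N>0$. Put $q=1-p$ and $M=p^3q^2N$. We expand $\Gamma_\pm$ to two orders as $p\to0$.

In (9) for $H_p(w)$, denote the reweighting by $s$ on $\{D_p=1\}$ and by $pu$ on $\{D_p=0\}$. The constraint is

$$
1+ps+pqu=wpq(s-pu).
$$

If $s=pu$, it forces both to equal $-1$. The cost is then $F(-1)>0$, which is irrelevant for small $p$ because we will find $\Gamma_\pm=O(p)$. Otherwise we can solve for $w$. So $\Gamma_\pm/p$ is the infimum, subject to $\pm w\ge0$, of

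$$
K_p(s,u)=F(s)+\frac qpF(pu)+N\frac{(1+ps+pqu)^2}{(s-pu)^2}.
$$

Define

$$
f_\pm(N)=\min_{\pm s>0}\{F(s)+N/s^2\}.
$$

On each half-line the objective is lower semicontinuous and strictly convex on its nonempty domain, and it diverges at zero and at infinity. It has a unique minimizer $s_\pm$. Write $v(s)=2N/s^3$. The optimality condition is

$$
v(s_\pm)\in\partial F(s_\pm). \tag{12}
$$

*The expansion.* Suppose $s$ stays in a compact set excluding zero and $pu\to0$. Expanding the last two terms of $K_p$ gives

$$
K_p=F(s)+\frac N{s^2}+p\Big[(1+o(1))\frac{u^2}2+v(s)(1+s)u+v(s)s^2+o(1)\Big]. \tag{13}
$$

Without its error terms, the bracket is minimized at $u=-v(s)(1+s)$, with value

$$
\Psi(s)=v(s)s^2-\tfrac12v(s)^2(1+s)^2 .
$$

Using this $u$ at $s=s_\pm$ shows that $\Gamma_\pm/p\le f_\pm(N)+p\Psi(s_\pm)+o(p)$.

For the reverse inequality, take feasible points $(s_p,u_p)$ within $p^2$ of the infimum. Then $K_p$ is bounded. Its first term bounds $s_p$, and its second forces $pu_p\to0$. Its third then keeps $s_p$ away from zero, and $s_p$ has the sign of $w$. Thus (13) applies and gives

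$$
K_p\ge F(s_p)+N/s_p^2+p\Psi(s_p)+o(p).
$$

Comparison with the upper bound shows that $F(s_p)+N/s_p^2\to f_\pm(N)$, so $s_p\to s_\pm$. Therefore

$$
\Gamma_\pm/p=f_\pm(N)+p\Psi(s_\pm)+o(p). \tag{14}
$$

*The first order.* By hypothesis and (14), $f_+=f_-$ and $\Psi(s_+)=\Psi(s_-)$ for every $N$. The common function $f_+=f_-$ is concave, being an infimum of affine functions of $N$. Both $s_+^{-2}$ and $s_-^{-2}$ are supergradients of it. At every $N$ where it is differentiable, it follows that $s_-=-s_+$.

*The second order.* At such an $N$, write $s=s_+$ and $v=v(s)>0$. Then

$$
0=\Psi(s)-\Psi(-s)=2vs(s-v).
$$

Hence $v=s$ and $s=(2N)^{1/4}$. By (12), $s\in\partial F(s)$ and $-s\in\partial F(-s)$.

The points of differentiability are dense, so $s\in\partial F(s)$ on a dense subset of $\mathbb R$. Monotonicity of the subdifferential gives $F'(s)=s$ everywhere. Thus $F(s)=s^2/2$. Since $\psi$ is closed and convex, it is the conjugate of $F$, and $\psi(v)=v^2/2$.

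This proves Lemma 8. With Lemma 7, it shows that (ii) implies (iii) and completes the proof of Theorem 6. ∎

### A.9 Proof of Proposition 9

Let $t\to0$ and $\varepsilon=t^2$. Take assignment probabilities proportional to $(t^4,1,t^2)$. The cell laws of $(Y,D)$ are as follows, with the remaining mass on $(0,0)$:

| $\ell$ | $(0,1)$ | $(1,1)$ | $(1,0)$ |
|---|---|---|---|
| 0 | $\varepsilon(1-t)$ | $\varepsilon(1-t^3)$ | $\varepsilon^2$ |
| 1 | $\varepsilon$ | $\varepsilon$ | $\varepsilon^2$ |
| 2 | $\varepsilon$ | $\varepsilon(1+t^2)$ | $\varepsilon^2$ |

These laws arise from compliers with $Y(0)=0$ and LATEs $t^2/(1+t^2)$ and $1$. Give the always-takers and never-takers zero effects.

Write the residual as $W=\omega_1Y+\omega_2(D-Y)-\alpha$, with $\omega$ a unit vector. Put $r_j=E_jW$ and $S_j=E_jW^2$, and let $C_j$ be the cell costs. All estimates below are uniform in $\omega$. We have

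$$
r_0=r_1-\varepsilon t\omega_2-\varepsilon t^3\omega_1,\qquad r_2=r_1+\varepsilon t^2\omega_1 .
$$

*Expansion of the costs.* Suppose $r_j=O(\varepsilon t)$. Then $\alpha=O(\varepsilon)$, $W$ is bounded, $S_j/\varepsilon\to1$ and $E_j|W|^3=O(\varepsilon)$. For small $\tau$,

$$
E_j\rho(\tau W)=-\tau r_j-\tau^2S_j/2+\kappa\tau^3E_jW^3+o(\varepsilon|\tau|^3).
$$

Put $\tau_0=-r_j/S_j$. By concavity, the supremum is attained in $|\tau|\le3|\tau_0|$. On that interval, replacing $\tau^3$ by $\tau_0^3$ changes the expression by $O(\varepsilon\tau_0^2|\tau-\tau_0|)$. After completing the square, this changes the maximum by $O(\varepsilon\tau_0^4)$. Hence

$$
C_j=\frac{r_j^2}{2S_j}-\kappa\frac{r_j^3E_jW^3}{S_j^3}+o\big(|r_j|^3/\varepsilon^2\big). \tag{15}
$$

*Localizing the intercept.* Choosing $r_1=0$ gives $Q_\rho/\mu_1=O(\varepsilon t^6)$. Any better intercept must have $C_1=O(\varepsilon t^6)$. The optimal reweighting (9) in cell 1 is then $O(t^2)$ on the atom of probability $\varepsilon^2$ and $O(t^3)$ on the others. Its constraint implies $r_1=O(\varepsilon t^3)$. We may therefore write $r_1=\varepsilon t^3\xi$ with $\xi$ bounded. Lower semicontinuity gives a minimizer over $(\omega,\xi)$.

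*The limit.* On this set,

$$
S_0=\varepsilon(1-t\omega_2^2+O(t^2)),\quad S_1,S_2=\varepsilon(1+O(t^2)),\quad E_0W^3=\varepsilon(\omega_1^3+\omega_2^3+O(t)).
$$

Substitution in (15) gives

$$
\frac{Q_\rho}{\mu_1\varepsilon t^6}=\frac12+tT(\omega)+t\omega_1\xi+\frac{\xi^2}2+o(t),\qquad T(\omega)=\frac{\omega_2^4}2+\kappa\omega_2^3(\omega_1^3+\omega_2^3).
$$

The minimum over $\xi$ is $1/2+tT(\omega)+o(t)$. Every limit point of minimizing directions therefore minimizes $T$.

In terms of $\lambda=\omega_2/\omega_1$,

$$
T=\frac{\kappa\lambda^3+\lambda^4/2+(1/2+\kappa)\lambda^6}{(1+\lambda^2)^3}.
$$

This is nonnegative for $\lambda\le0$ and at $\lambda=\infty$. For $\lambda>0$, its derivative has the sign of the polynomial in (4). That polynomial is strictly increasing on $[0,\infty)$, negative at 0 and positive at 1. So $\lambda_\kappa\in(0,1)$ is the unique minimizer of $T$, and the slopes converge to $-\lambda_\kappa/(1-\lambda_\kappa)$.

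For EL, (4) reads $\lambda^2+2\lambda-1=0$. Thus $\lambda_\kappa=\sqrt2-1$, and the limiting slope is $-1/\sqrt2$. ∎
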